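# Minimum Energy for Distortion-Noise Profiles over Noncoherent Fading Channels: Separation Is Optimal in the High-Diversity Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When bandwidth is unlimited and the noise level is known, fading does not increase the energy needed to transmit a Gaussian source. We ask whether this remains true when the transmitter must meet a distortion-noise profile $\mathcal D(N)$ at every noise level $N$. It does not. For noncoherent Gaussian block fading with $\ell$ diversity branches and coherence length $T$, the minimum energy equals $\int_0^\infty\log(1/\mathcal D(N))\,dN$ to within a factor that depends only on $\ell$ and $T$. For fixed $T$, this factor tends to one as $\ell\to\infty$. The formula is exact if one sequence of encoders must serve every $\ell$. In these last two cases separate source and channel coding is optimal, and the square-law profile costs exactly $\pi\sqrt\alpha$. The linear profile requires infinite energy for all finite $\ell$ and $T$.

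*Index Terms*: Distortion-noise profile, energy-distortion tradeoff, noncoherent fading, source-channel separation, hypercontractivity.

## I. Introduction

A battery-powered sensor may have ample bandwidth and yet know little about its link. Over an additive white Gaussian noise (AWGN) channel with known noise variance $N$, delivering a unit-variance Gaussian source with distortion $D$ costs energy

$$E=N\log\frac1D \tag{1}$$

per sample. For unknown $N$, Köken and Tuncel [2] proposed prescribing a distortion $\mathcal D(N)$ at every noise level and minimizing the energy. Analog transmission is valuable in that problem. It is optimal for the linear profile $1/\mathcal D=1+\alpha/N$, and it is part of the schemes in [1]–[3] for the square-law profile $1/\mathcal D=1+\alpha/N^2$.

These works assume that the channel does not fade. For (1) the assumption is harmless, because the capacity per unit energy is unchanged by fading, even when neither end knows the fading coefficients [6], [7]. Is it also harmless for a profile? To our knowledge, this question has not been considered.

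We show that fading changes even the set of profiles that can be met with finite energy. Under noncoherent Gaussian block fading, layered digital transmission is optimal to within a factor independent of the profile. The factor tends to one as the diversity grows with the coherence length fixed. No such factor exists for the AWGN channel.

The main work is a converse that holds for every encoder and blocklength. We compare the transmitted codeword with a second codeword drawn from the receiver's posterior. Up to a controlled error, the positions of the strong pulses that they share carry all the information useful for estimating the source. These positions must then be paid for like a digital message.

Section II sets up the problem and Section III reviews earlier results. Section IV states and proves our bounds. Section V concludes.

## II. Notation and Preliminaries

Logarithms are natural, $\mathrm{KL}$ denotes relative entropy, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The source is $X\sim\mathcal N(0,I_n)$. An encoder $f$ maps $X$ to blocks $U_1,\dots,U_m\in\mathbb R^T$, where $m$ is unrestricted. Its energy is $E(f)=\frac1n\sum_i\mathbb E\|U_i\|^2$. The receiver observes the $\ell\times T$ matrices

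$$\ell^{-1/2}\,\Theta_iU_i^{\top}+W_i,\qquad i=1,\dots,m. \tag{2}$$

Here $\Theta_i\sim\mathcal N(0,I_\ell)$, and $W_i$ has i.i.d. $\mathcal N(0,N)$ entries. All $\Theta_i$ and $W_i$ are independent of each other and of $X$. The receiver knows $N$, but neither end knows the $\Theta_i$. The mean received signal energy equals the transmitted energy. For $T=1$ and even $\ell$, the model is equivalent to complex Rayleigh fast fading with $\ell/2$ receive antennas.

Let $D_f(N)$ be the minimum mean-square error per source sample. It is nondecreasing in $N$, because the receiver can add noise. A *profile* is a nondecreasing function $\mathcal D:(0,\infty)\to(0,1]$. As in [1], [2], we also write $\mathcal F(Q)=1/\mathcal D(1/Q)$.

**Definition 1.** $E_{\ell,T}(\mathcal D)$ is the infimum of all $E$ such that, for every $\epsilon>0$, some encoder has $E(f)\le E+\epsilon$ and $D_f(N)\le\mathcal D(N)+\epsilon$ for all $N$. The corresponding quantity for the AWGN channel is $E_{\min}(\mathcal D)$.

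**Definition 2 (unknown diversity).** $E_{*,T}(\mathcal D)$ is the infimum of $\limsup_jE(f_j)$ over encoder sequences that satisfy $\limsup_jD_{f_j}(N)\le\mathcal D(N)$ for every $N$ and every $\ell$. The convergence need not be uniform in $\ell$.

Our results involve the quantities

$$\mathcal A(\mathcal D)=\int_0^\infty\log\frac1{\mathcal D(N)}\,dN,\qquad \eta=\sqrt{\frac T\ell}\,\log(3\ell T),\qquad c_{\ell,T}=\sup_{0<\delta\le1/4}\frac{1-3\delta}{1+72\eta/\delta^2}.$$

Clearly $c_{\ell,T}>0$. Also $c_{\ell,T}\ge1-17\eta^{1/3}$, as is seen by taking $\delta=3\eta^{1/3}$ whenever the right side is positive.

## III. Previous Work

### A. Profiles on the AWGN Channel

The linear profile $\mathcal F(Q)=1+\alpha Q$ has $E_{\min}=\alpha$ [2]. For $\mathcal F(Q)=1+\alpha Q^2$, Baniasadi and Tuncel [1] obtained

$$0.9057\sqrt\alpha\le E_{\min}\le2.3203\sqrt\alpha, \tag{3}$$

and Lev and Khina [3] reduced the upper bound further. The lower bound rests on the broadcast converses of Reznic, Feder and Zamir [4] and of Tian, Diggavi and Shamai [5]. We borrow their device of attaching a noisy copy of the source to each noise level. In [5], separation is also shown to be approximately optimal, with the loss measured in distortion rather than energy.

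### B. Wideband Fading Channels

Orthogonal signaling with strong pulses attains the AWGN capacity per unit energy under fading [6], [7], whereas signals spread thinly over a wide band do not [8], [9]. Those results concern mutual information. They do not determine how the distortion of one code can vary with the noise level.

### C. Two Tools

The idea of intersecting a planted set with a posterior sample comes from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [10]. We also use Nelson's hypercontractivity theorem [11] in its equivalent entropic form. See [12] for this duality.

**Lemma 1 ([11], [12]).** Let $\Gamma$ be the law on $\mathbb R^n\times\mathbb R^n$ of $n$ i.i.d. Gaussian pairs with correlation coefficient $\rho$. Let $a,c\in(0,1)$ satisfy $(1/a-1)(1/c-1)\ge\rho^2$. Then every law $P$ satisfies

$$\mathrm{KL}(P\|\Gamma)\ge a\,\mathrm{KL}(P_1\|\Gamma_1)+c\,\mathrm{KL}(P_2\|\Gamma_2),$$

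where subscripts denote marginals.

## IV. Main Results

**Theorem 1.** For all positive integers $\ell,T$ and every profile,

$$c_{\ell,T}\,\mathcal A(\mathcal D)\le E_{\ell,T}(\mathcal D)\le\mathcal A(\mathcal D).$$

In particular, $E_{\ell,T}(\mathcal D)$ is finite if and only if $\mathcal A(\mathcal D)$ is finite. For every fixed $T$,

$$\lim_{\ell\to\infty}E_{\ell,T}(\mathcal D)=E_{*,T}(\mathcal D)=\mathcal A(\mathcal D).$$

The upper bounds are attained by separate source and channel coding.

The opposite limit recovers the problem without fading.

**Theorem 2.** Every profile satisfies $E_{\min}(\mathcal D)\le E_{\ell,T}(\mathcal D)$. If $\mathcal D$ is continuous and strictly increasing and $\mathcal A(\mathcal D)<\infty$, then $\lim_{T\to\infty}E_{\ell,T}(\mathcal D)=E_{\min}(\mathcal D)$ for every fixed $\ell$.

### A. Lower Bound for $E_{\ell,T}(\mathcal D)$

We prove the following inequality, which holds at every blocklength.

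**Theorem 3.** Every encoder for the channel (2) satisfies

$$E(f)\ge c_{\ell,T}\int_0^\infty\log\frac1{D_f(N)}\,dN.$$

Fix an encoder with finite energy $E$. For $u\in\mathbb R^T$, let $p_u$ be the density of an $\ell\times T$ matrix with i.i.d. rows $\mathcal N(0,I+uu^\top/\ell)$. Then

$$\log\frac{p_u(v)}{p_0(v)}=\frac{\|vu\|^2}{2(\ell+\|u\|^2)}-\frac\ell2\log\Big(1+\frac{\|u\|^2}\ell\Big), \tag{4}$$

$$\mathrm{KL}(p_u\|p_0)=\frac{\|u\|^2}2-\frac\ell2\log\Big(1+\frac{\|u\|^2}\ell\Big)\le\frac{\|u\|^4}{4\ell}. \tag{5}$$

At noise level $M$, the $i$th output divided by $\sqrt M$ has conditional density $p_{U_i/\sqrt M}$. We realize these outputs for all $M$ on one probability space by setting

$$V_i^M=G_i\Big(I+\frac{U_iU_i^\top}{\ell M}\Big)^{1/2},\qquad V^M=(V_1^M,\dots,V_m^M),$$

where the $G_i$ are independent standard Gaussian matrices, independent of $X$. By (4), the log-likelihood ratio of the true input is

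$$\lambda_i(M)=\frac{\|G_iU_i\|^2}{2\ell M}-b_i(M),\qquad b_i(M)=\frac\ell2\log\Big(1+\frac{\|U_i\|^2}{\ell M}\Big). \tag{6}$$

Put $B(M)=\sum_i\mathbb E\,b_i(M)$, and note that $Mb_i(M)$ is nondecreasing in $M$.

For a given level $N$, write $x_i=\|U_i\|^2/N$. Let $x_0=2\sqrt{\ell T}$, and call $S=\{i:x_i\ge x_0\}$ the set of *strong* blocks. All error terms will be measured by

$$\Omega=\Omega(N)=\sum_i\mathbb E\,\omega(x_i),\qquad \omega(x)=\begin{cases}x^2/\ell,&x<x_0,\\ T\log(1+x),&x\ge x_0.\end{cases}$$

Since $\log(1+x_0)>1$, we have $T\,\mathbb E|S|\le\Omega$. Substituting $x=\|U_i\|^2/N$ gives

$$\int_0^\infty\Omega(N)\,dN=nE\int_0^\infty\frac{\omega(x)}{x^2}\,dx\le nE\Big(\frac{x_0}\ell+\frac{T\big(1+\log(1+x_0)\big)}{x_0}\Big)\le3\eta\,nE. \tag{7}$$

The first step shows that a pulse at a known position carries little information. Let $w(k)=\frac{2}{3(1+|k|)(2+|k|)}$, which is a probability distribution on $\mathbb Z$. Define

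$$p_*=\sum_{z\in\mathbb Z^T}\Big(\prod_jw(z_j)\Big)p_z,\qquad \zeta(u,v)=\Big(\log\frac{p_u(v)}{p_*(v)}-1-T\log3\Big)^+.$$

**Lemma 2.** If $\|u\|^2\le2x$, then $\int p_u(v)\,\zeta(u,v)\,dv\le4\omega(x)$.

*Proof.* The inequality $t(\log t-1)^+\le t\log t-t+1$ gives $\int p\,(\log(p/q)-1)^+\le\mathrm{KL}(p\|q)$ for positive densities $p,q$. Since $p_*\ge3^{-T}p_0$, the integral in the lemma is bounded by both $\mathrm{KL}(p_u\|p_0)$ and $\mathrm{KL}(p_u\|p_*)$. For $x<x_0$, apply (5).

For $x\ge x_0$, round the entries of $u$ toward zero to obtain $z\in\mathbb Z^T$. Conditioning on the fading vector gives $\mathrm{KL}(p_u\|p_z)\le\|u-z\|^2/2\le T/2$. Also $1/w(z_j)\le6(1+z_j^2)\le12(1+x)$. Hence

$$\mathrm{KL}(p_u\|p_*)\le T/2+T\log\big(12(1+x)\big)\le4T\log(1+x).\qquad\blacksquare$$

Next we extract a discrete message from an arbitrary code.

**Lemma 3.** Fix $N$, and let $Y$ be $X$ plus independent white Gaussian noise. There is a random set $C\subseteq S$ such that, with $\Lambda(M)=\mathbb E\sum_{i\in S\setminus C}\lambda_i(M)$,

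$$H(C|X)\le\Omega\log2, \tag{8}$$

$$I(X;V^N|Y)\ge I(X;C|Y)+\Lambda(N)-14\Omega, \tag{9}$$

$$I(X;V^M|Y)\le I(X;C|Y)+\Lambda(M)+8\Omega\qquad\text{for }N/2\le M\le N. \tag{10}$$

Inequality (10) also holds with the conditioning on $Y$ removed from both sides.

*Proof.* Write $V=V^N$. Draw $X'$ from the posterior law of $X$ given $(V,Y)$, using fresh randomness. Then $(X',V,Y)$ has the same law as $(X,V,Y)$. Let $u_i=U_i/\sqrt N$, and let $u_i'$ and $x_i'$ be the corresponding quantities for $f(X')$. Define

$$C=\{i\in S:\ x_i'\ge1/(1+x_i)\}.$$

Since $X$ determines $S$, we have $H(C|X)\le\mathbb E|S|\log2$. This gives (8).

The set $C$ is also nearly determined by $X'$. Put $r_i=(x_i')^2/\ell$, and assign to each set $J\subseteq\{1,\dots,m\}$ the probability $\prod_{i\in J}r_i/\prod_i(1+r_i)$. For $i\in C$ we have $\ell\le x_i^2$, so $\log(1/r_i)\le4\log(1+x_i)$. For every $i$ we have $\log(1+r_i)\le2\omega(x_i')$. Bounding entropy by cross-entropy gives $H(C|X')\le6\Omega$, and therefore

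$$I(X;C|Y)\le I(X;X'|Y)+6\Omega. \tag{11}$$

*Proof of (9).* Since $X$ and $X'$ are conditionally i.i.d. given $(V,Y)$,

$$I(X;V|Y)=I(X';X,V|Y)=I(X';X|Y)+I(X';V|X,Y). \tag{12}$$

The conditional density of $V$ given $(X,Y)$ is $\prod_ip_{u_i}$. Use $\prod_{i\in S}p_{u_i}\prod_{i\notin S}p_{u_i'}$ as a trial density for $V$ given $(X,X',Y)$. With $\lambda_i=\lambda_i(N)$ and $\lambda_i'=\log(p_{u_i'}/p_0)(V_i)$, nonnegativity of relative entropy gives

$$I(X';V|X,Y)\ge\mathbb E\sum_{i\notin S}(\lambda_i'-\lambda_i)=\mathbb E\sum_{i\in S}(\lambda_i-\lambda_i'). \tag{13}$$

The equality holds because $\lambda_i$ and $\lambda_i'$ are integrable and have the same law.

For $i\in S\setminus C$, equation (4) gives $\lambda_i'\le\|V_i\|^2/(2\ell(1+x_i))$. This bound is nonnegative, and its mean given $X$ is $(\ell T+x_i)/(2\ell(1+x_i))\le T/2$. Summing it over all of $S$ yields

$$\mathbb E\sum_{i\in S\setminus C}\lambda_i'\le\Omega/2.$$

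For $i\in C$, we use

$$\lambda_i'-\lambda_i\le\Big[1+T\log3+\log^+\frac{p_*(V_i)}{p_{u_i}(V_i)}\Big]+\zeta(u_i',V_i).$$

Since $\log^+t\le t$, the bracket has mean at most $2+T\log3$ given $X$. Sum the bracket over $S$ and the last term over all $i$. The pair $(u_i',V_i)$ has the law of $(u_i,V_i)$, so Lemma 2 gives

$$\mathbb E\sum_{i\in C}(\lambda_i'-\lambda_i)\le(6+\log3)\,\Omega.$$

The right side of (13) is thus at least $\Lambda(N)-8\Omega$. Together with (11) and (12), this proves (9).

*Proof of (10).* Let $K$ be either $Y$ or a constant. Then

$$I(X;V^M|K)\le I(X;C|K)+h(V^M|C)-h(V^M|X,C,K).$$

We have $h(V^M|X,C,K)\ge h(V^M|X)-H(C|X)$. Bound $h(V^M|C)$ by the cross-entropy with $\prod_{i\in C}p_*\prod_{i\notin C}p_0$. It follows that $I(X;V^M|K)-I(X;C|K)$ is at most

$$H(C|X)+\Lambda(M)+\mathbb E\sum_{i\notin S}\lambda_i(M)+\mathbb E\sum_{i\in C}\log\frac{p_{U_i/\sqrt M}(V_i^M)}{p_*(V_i^M)}.$$

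Since $\|U_i\|^2/M\le2x_i$, the first sum is at most $\Omega$ by (5). The second is at most $(5+\log3)\Omega$ by Lemma 2. Finally, use (8) and $\log2+6+\log3<8$. ∎

The set $C$ depends on the noise in $Y$, so the entropy power inequality cannot be applied conditionally on $C$. The next lemma takes its place.

**Lemma 4.** Let $F\ge1$, $0<\delta<1$ and $Y=X+(\delta F)^{-1/2}Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $X$. Put $g=\frac n2\log\frac{1+\delta F}{1+\delta}$. Then every finite-valued random variable $C$ satisfies

$$I(X;C|Y)+g\ge\frac{n\log F}{2(1+\delta)}-\frac{H(C|X)}{\delta^2}-\frac{\big(g-I(Y;C)\big)^+}\delta.$$

*Proof.* Let $\Gamma$ be the law of $(X,X+\delta^{-1/2}Z)$. Its squared correlation is $\delta/(1+\delta)$, so Lemma 1 applies with $a=1-\delta^2$ and $c=\delta$.

Put $\mu=(\sqrt F+\delta)/(1+\delta)$ and $\sigma=(1+\delta F)/(1+\delta)$. Let $P$ be the law of $(\mu X,\sqrt F\,Y)$. Direct computation gives

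$$\mathrm{KL}(P_1\|\Gamma_1)=\tfrac n2(\mu^2-1-\log\mu^2),\qquad \mathrm{KL}(P_2\|\Gamma_2)=\tfrac n2(\sigma-1-\log\sigma),$$

$$\mathrm{KL}(P\|\Gamma)=\mathrm{KL}(P_1\|\Gamma_1)+\tfrac n2\,\delta(\sqrt F-\mu)^2.$$

Our choice of $\mu$ makes $\delta^2(\mu^2-1)+\delta(\sqrt F-\mu)^2=\delta(\sigma-1)$. Hence

$$\mathrm{KL}(P\|\Gamma)-a\,\mathrm{KL}(P_1\|\Gamma_1)-c\,\mathrm{KL}(P_2\|\Gamma_2)=\delta g-\delta^2n\log\mu.$$

Now apply Lemma 1 to the conditional law of $(\mu X,\sqrt F\,Y)$ given $C$, and average over $C$. Each averaged relative entropy equals the unconditional one plus a mutual information. Thus

$$I(X,Y;C)\ge(1-\delta^2)I(X;C)+\delta\big(I(Y;C)-g\big)+\delta^2n\log\mu.$$

Substitute $I(X;C)\ge I(X,Y;C)-H(C|X)$ and $I(X,Y;C)=I(X;C|Y)+I(Y;C)$ to obtain

$$I(X;C|Y)+g\ge n\log\mu-\delta^{-2}H(C|X)-(\delta^{-1}-1)\big(g-I(Y;C)\big).$$

By concavity of the logarithm, $\log\mu\ge\frac{\log F}{2(1+\delta)}$. ∎

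*Proof of Theorem 3.* By (5),

$$I(X;V^N)+B(N)\le\frac{nE}{2N}. \tag{14}$$

In particular, $D_f(N)>0$. Fix $0<\delta\le1/4$, and write

$$F(N)=1/D_f(N),\qquad R(N)=\log F(N),\qquad Y_N=X+(\delta F(N))^{-1/2}Z.$$

We track the function

$$\Psi(N)=N\Big[\frac2n\big(I(X;V^N,Y_N)+B(N)\big)-\log(1+\delta)-\delta R(N)\Big].$$

It is measurable, because each term in the bracket is monotone in $N$.

*Step 1: $0\le\Psi\le E$.* A linear combination of $\mathbb E[X|V^N]$ and $Y_N$ estimates $X$ with distortion $D_f(N)/(1+\delta)$. The rate-distortion bound therefore gives $\frac2nI(X;V^N,Y_N)\ge R(N)+\log(1+\delta)$, so $\Psi\ge0$. The Gaussian maximum-entropy bound gives $I(X;Y_N|V^N)\le\frac n2\log(1+\delta)$. Together with (14), this yields $\Psi\le E$.

*Step 2: low distortion forces $C$ to be informative.* Fix $N$ and set $Y=Y_N$. Take $C$ from Lemma 3, and take $g$ from Lemma 4 with $F=F(N)$. The estimate $\mathbb E[X|V^N]$ predicts $Y$ with distortion $D_f(N)(1+1/\delta)$, so $I(Y;V^N)\ge g$. On the other hand, (9) and the unconditioned form of (10) give

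$$\begin{aligned}I(Y;V^N)&=I(X;V^N)-I(X;V^N|Y)\\&\le I(X;C)-I(X;C|Y)+22\Omega\\&\le I(Y;C)+22\Omega.\end{aligned}$$

Lemma 4 and (8) now imply

$$I(X;C|Y)+g\ge\frac{nR(N)}{2(1+\delta)}-\Big(\frac1{\delta^2}+\frac{22}\delta\Big)\Omega. \tag{15}$$

*Step 3: this information costs energy.* Let $M=N/(1+\delta)$. The terms containing $G_i$ in (6) cancel in $N\lambda_i(N)-M\lambda_i(M)$. Since $Nb_i(N)\ge Mb_i(M)$ for every $i$,

$$N\Lambda(N)-M\Lambda(M)\ge-\big(NB(N)-MB(M)\big).$$

Subtracting $M$ times (10) from $N$ times (9) gives

$$N\big[I(X;V^N|Y)+B(N)\big]-M\big[I(X;V^M|Y)+B(M)\big]\ge(N-M)I(X;C|Y)-22N\Omega. \tag{16}$$

Observing $Y_M$ is statistically equivalent to observing $Y$ together with an independent noisy copy of $X$ whose signal-to-noise ratio is $\delta(F(M)-F(N))$. The maximum-entropy bound therefore gives

$$\frac2n\big[I(X;V^M,Y_M)-I(X;V^M,Y)\big]\le\delta\,\frac{F(M)-F(N)}{F(M)}\le\delta\big(R(M)-R(N)\big). \tag{17}$$

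Since $I(X;Y)=g+\frac n2\log(1+\delta)$, inequalities (16) and (17) yield

$$\Psi(N)-\Psi(M)\ge(N-M)\Big[\frac2n\big(I(X;C|Y)+g\big)-\delta R(N)\Big]-\frac{44N\Omega}n.$$

Insert (15), and use $N-M=\delta N/(1+\delta)$ and $44+1/\delta\le12/\delta$. The result is

$$\frac{\Psi(N)-\Psi(N/(1+\delta))}N\ge\delta(1-3\delta)R(N)-\frac{24}{n\delta}\,\Omega(N). \tag{18}$$

*Step 4: integration.* On any compact subinterval of $(0,\infty)$, the integral of the left side of (18) telescopes. By Step 1, it is at most $E\log(1+\delta)\le\delta E$. Letting the interval grow and using (7), we obtain

$$(1-3\delta)\int_0^\infty R(N)\,dN\le\Big(1+\frac{72\eta}{\delta^2}\Big)E.$$

Optimizing over $\delta$ completes the proof. ∎

Apply Theorem 3 and Fatou's lemma to a sequence of encoders from Definition 1. This gives $E_{\ell,T}\ge c_{\ell,T}\mathcal A$. For a sequence from Definition 2, it gives $E_{*,T}\ge c_{\ell,T}\mathcal A$ for every $\ell$, and hence $E_{*,T}\ge\mathcal A$.

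### B. Upper Bound for $E_{\ell,T}(\mathcal D)$

The matching scheme uses standard components. The first is the orthogonal signaling of [6], [7].

**Lemma 5.** If $r<E_0/(2N)$, then a message with $\lceil e^{nr}\rceil$ values can be sent over (2) with total energy $nE_0$ and maximal error probability tending to zero. The encoder does not depend on $\ell$.

*Proof.* Reserve $k=\lceil\sqrt n\rceil$ blocks for each message value. Send amplitude $\sqrt{nE_0/k}$ in the first coordinate of each block belonging to the true value, and zero elsewhere. The receiver chooses the value with the most received energy in its reserved coordinates.

For the true value, this energy divided by $n$ tends to $E_0$ in probability. For any other value, the energy is distributed as $N\chi^2_{k\ell}$. For $0<\theta<1$, it exceeds $nE_1$ with probability at most $(1-\theta)^{-k\ell/2}e^{-\theta nE_1/(2N)}$. Choose $E_1<E_0$ and $\theta$ so that $\theta E_1>2Nr$, and apply the union bound. ∎

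*Completion of the proof of Theorem 1.* Assume $\mathcal A<\infty$. Fix $\gamma>0$, let $D_k=e^{-k\gamma}$, and choose $K$ with $D_K\le\gamma$. For $1\le k\le K$, put

$$N_k=\sup\{N:\mathcal D(N)\le D_k\},$$

omitting any layer for which the set is empty. Since $\mathcal D$ is nondecreasing,

$$\gamma\sum_{k=1}^KN_k\le\int_0^\infty\big|\{N:\log(1/\mathcal D(N))\ge t\}\big|\,dt=\mathcal A.$$

The Gaussian source is successively refinable [13]. Thus layers with rates arbitrarily close to $\gamma/2$ attain distortions arbitrarily close to $D_1,\dots,D_K$. The reproduction vectors can be taken to have norm $O(\sqrt n)$, so vanishing channel error probabilities add vanishing distortion.

Send the layers in disjoint blocks, using Lemma 5 at level $N_k$ for layer $k$. The total energy is arbitrarily close to $\gamma\sum_kN_k$.

Given $N$, let $k$ be the largest index in $\{0,\dots,K\}$ with $\mathcal D(N)\le D_k$. Then $D_k\le\mathcal D(N)+\gamma$. If $k=0$, the receiver outputs zero. Otherwise $N\le N_k$, so it adds noise to reach level $N_k$ and decodes the first $k$ layers. Only finitely many decoders are involved, so the convergence is uniform in $N$. Letting $\gamma\to0$ gives $E_{\ell,T}\le\mathcal A$.

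These encoders do not depend on $\ell$. Choose the $j$th encoder with $\gamma=1/j$ and a blocklength large enough for every $\ell\le j$. This gives $E_{*,T}\le\mathcal A$. ∎

### C. Long Coherence Blocks

*Proof of Theorem 2.* An AWGN encoder can run many copies of a code for (2) and apply the fading itself. It generates the fading coefficients from one extra source sample, whose contribution to the distortion is negligible. The mean energy does not increase, so $E_{\min}\le E_{\ell,T}$.

For the limit, fix $\gamma>0$ and choose $N_-<N_+$ so that both of the following profiles have $\mathcal A\le\gamma$:

- the profile equal to $\mathcal D(N)$ for $N\le N_-$ and to $1$ elsewhere;
- the profile $\mathcal D(\max\{N,N_+\})$.

Dominated convergence makes this possible. By Theorem 1, additional energy $2\gamma$ then serves all noise levels outside $[N_-,N_+]$, for every $T$.

Choose $\epsilon>0$ such that $\mathcal D(N)-\mathcal D(N/(1+\gamma))\ge4\epsilon$ on $[N_-,N_+]$. Scaling a nearly optimal AWGN code by $\sqrt{1+\gamma}$ gives a code with energy at most $(1+\gamma)(E_{\min}+\gamma)$ and distortion at most $\mathcal D(N)-3\epsilon$ on this interval. Take a finite grid, including both endpoints, on which consecutive values of $\mathcal D$ differ by at most $\epsilon$. At each grid point, choose a bounded continuous decoder with distortion at most $\mathcal D(N)-2\epsilon$.

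Stack the codewords of $j$ independent source blocks and one pilot of amplitude $j^{1/4}$ into a vector $u$. For large $T$, this vector fits in one coherence block. Send $u/\sqrt r$ in each of $r$ blocks. The receiver sees $\theta u^\top$ plus noise, where $\theta\sim\mathcal N(0,I_{r\ell}/(r\ell))$.

The receiver projects the other columns onto the direction of the received pilot column. This produces the AWGN output with the codewords multiplied by a common gain. The gain tends to one in probability as $j\to\infty$ and then $r\to\infty$. For suitable fixed $r$ and $j$, the distortion at each grid point is therefore at most $\mathcal D(N)-\epsilon$, and the pilot energy per sample is at most $\gamma$. Adding noise up to the next grid point meets $\mathcal D$ on all of $[N_-,N_+]$.

Send the three codes in disjoint blocks, using a common source blocklength. Then

$$\limsup_{T\to\infty}E_{\ell,T}\le(1+\gamma)(E_{\min}+\gamma)+3\gamma.$$

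Now let $\gamma\to0$. ∎

### D. Square-Law and Other Power-Law Profiles

For $\mathcal F(Q)=1+\alpha Q^L$ with $\alpha>0$ and $L>1$, integration by parts gives

$$\mathcal A=\int_0^\infty\frac{L\alpha}{\alpha+N^L}\,dN=\frac{\pi\alpha^{1/L}}{\sin(\pi/L)}.$$

For $L=1$, the area is infinite.

**Corollary 1.** The linear profile has $E_{\ell,T}=\infty$ for all $\ell$ and $T$. For the square-law profile and every fixed $T$,

$$\lim_{\ell\to\infty}E_{\ell,T}=E_{*,T}=\pi\sqrt\alpha.$$

The value $\pi\sqrt\alpha$ exceeds the upper bound in (3). Hence, for fixed $T$ and large $\ell$, fading strictly increases the energy of the square-law profile. By Theorem 2, separation is strictly suboptimal for this profile when $\ell$ is fixed and $T$ is large. Table I summarizes the comparison.

**Table I. Minimum energy with and without fading**

| Profile | AWGN | Fading, fixed $\ell,T$ | Fading, fixed $T$, with $\ell\to\infty$ or unknown |
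|---|---|---|---|
| $D_0$ for $N\le N_0$, and $1$ otherwise | $N_0\log\frac1{D_0}$ | $N_0\log\frac1{D_0}$ | $N_0\log\frac1{D_0}$ |
| $\mathcal F=1+\alpha Q$ | $\alpha$ [2] | $\infty$ | $\infty$ |
| $\mathcal F=1+\alpha Q^2$ | at most $2.3203\sqrt\alpha$ [1], improved in [3] | between $c_{\ell,T}\,\pi\sqrt\alpha$ and $\pi\sqrt\alpha$ | $\pi\sqrt\alpha$ |

## V. Conclusions and Future Work

With unlimited bandwidth, noncoherent Gaussian block fading is free at a single noise level, but it can make a profile arbitrarily more expensive. The area under $\log(1/\mathcal D)$ determines exactly which profiles have finite energy. For fixed coherence length, this area is the minimum energy when the diversity is unknown or tends to infinity.

We have not determined $E_{\ell,T}$ exactly for general profiles at fixed $\ell$ and $T$. The constant $c_{\ell,T}$ was not optimized, and it is close to one only when $\ell$ is very large compared with $T$. It remains open whether separation is exactly optimal for $T=1$ and finite $\ell$, which includes ordinary Rayleigh fast fading.
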